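\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Acceleration of Momentum Methods is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov functions give short proofs that momentum methods converge and accelerate, and semidefinite programming has made it possible to search for such functions by computer. We show that this analysis cannot be automated in general. For methods with linear updates whose coefficients are rational functions of the iteration counter, no algorithm decides whether a given method attains the $O(1/k^2)$ rate on smooth convex functions, or whether it converges on them at all. For methods with constant coefficients, no algorithm decides whether a prescribed linear convergence bound holds on smooth strongly convex functions. These statements hold in each fixed dimension. They also hold in the dimension-free setting, where the worst case over any finite number of steps is the value of a semidefinite program. Consequently, every sound and mechanically checkable family of Lyapunov functions, estimate sequences or integral quadratic constraints misses some accelerated method. The methods we construct store a few vectors and never branch. The computation is carried out, and stored, by the worst-case objective function.
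\end{abstract}

\section{Introduction}
A momentum method is a short linear recursion. It keeps a few vectors in memory, evaluates gradients at linear combinations of them, and adds the results back with coefficients fixed in advance. Small changes to the recursion can have large consequences. Polyak's heavy ball method~\cite{Polyak} and Nesterov's method~\cite{Nesterov} differ only in the point at which the gradient is taken. Yet the second is accelerated on smooth strongly convex functions, and no constant tuning of the first is~\cite{GTD}. Telling such cases apart has traditionally required a new argument for each method. Wilson, Recht and Jordan~\cite{WRJ} showed that many of these arguments, including those based on estimate sequences, amount to exhibiting a time-varying Lyapunov function. They ended by asking whether such functions can be found by convex programming, so that the analysis of new methods would become automatic.

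Much of this program has been carried out. The worst-case error after a fixed number of steps, over all dimensions, is the value of a semidefinite program~\cite{DT,THG}. Guarantees for all steps at once can be sought through integral quadratic constraints and dissipation inequalities~\cite{LRP,HL,FRMP,DSZ}. For several templates of Lyapunov functions, semidefinite programming determines exactly whether the template contains a valid one~\cite{TVL,TB,UBTG}. There are also searches for cycles, which disprove convergence~\cite{GDT}. Recent work treats the systematic search for Lyapunov-style proofs~\cite{Yoon} and the exact asymptotic rate of Nesterov's method~\cite{PS}. Each of these searches fixes a horizon or a template, and its failure leaves open that a larger one would succeed. Is there a procedure that always reaches a verdict?

There is reason to hope so, because the usual sources of undecidability in dynamics are absent. Piecewise linear maps and recurrent networks can simulate Turing machines~\cite{Moore,SS,BBKT}, but those constructions rely on a specified nonlinearity. The only nonlinearity in a momentum method is an unknown gradient, chosen by an adversary. The closest earlier result that we know is the theorem of Blondel and Tsitsiklis~\cite{BT} that boundedness of all products of two matrices is undecidable. There the adversary makes discrete choices. Here it can hedge between any two objectives by taking their direct sum, which is why the finite-horizon problem is convex.

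In this paper we show that no such procedure exists. Acceleration and convergence are both undecidable, and no effective system of certificates captures either one. The proof has three ingredients. A difference of two gradients measures the curvature of the objective at a location that the method can revisit, so the objective can serve as an unbounded memory. A quadratic inequality, valid in every dimension, shows that the adversary does best by filling this memory with a correct computation. Finally, we run a positive density of copies of the computation and feed their outcome back into the method, so that a halting event changes the exponent of the rate. Two familiar devices enter along the way. Weighting each gate more heavily than those that depend on it is standard in embedding circuits into optimization problems (see~\cite{DLR,SY}), and storing coordinates as exponents of primes goes back to Minsky and Conway~\cite{Minsky,Conway}.

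\section{A Computational View of Momentum Methods}
\paragraph{Problem setting.}
Fix a rational number $\mu\in[0,1)$. Let $\F_\mu$ be the class of all functions $f\colon\R^d\to\R$, in all dimensions $d$, that are $\mu$-strongly convex, have a $1$-Lipschitz gradient, and have a minimizer $x^\ast$. Thus $\F_0$ is the class of smooth convex functions. We write $f^\ast=f(x^\ast)$ and $R=\|x_0-x^\ast\|$, where $x_0$ is the starting point.

\begin{definition}\label{def:method}
A \emph{momentum method} has finitely many registers, each holding a vector in $\R^d$ and initialized to a rational linear combination of $x_0$ and $\nabla f(x_0)$. In iteration $k=1,2,\dots$ it evaluates a fixed number of gradients. Each query point, each new register and the output $x_k$ is a linear combination of the old registers and the gradients already evaluated in that iteration. The coefficients are scalars, given by elements of $\mathbb Q(k)$ with no poles at positive integers. The method is \emph{stationary} if they are constants.
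\end{definition}

Such a method has a finite description, and it makes no comparisons and computes no norms or inner products. We call it \emph{convergent} if $f(x_k)\to f^\ast$ for all $f\in\F_\mu$ and all $x_0$. We call it \emph{accelerated} if, for some constant $C$, the bound $f(x_k)-f^\ast\le CR^2/k^2$ holds for all $f\in\F_\mu$, all $x_0$ and all $k\ge1$. The latter term has its usual meaning when $\mu=0$.

An example is accelerated gradient descent. With $y_0=z_0=x_0$ and $A_k=k(k+3)/4$, it reads
\begin{equation}\label{eq:agd}
\begin{gathered}
\tilde x_{k+1}=\frac{A_ky_k+(A_{k+1}-A_k)z_k}{A_{k+1}},\\
y_{k+1}=\tilde x_{k+1}-\nabla f(\tilde x_{k+1}),\qquad
z_{k+1}=z_k-(A_{k+1}-A_k)\nabla f(\tilde x_{k+1}).
\end{gathered}
\end{equation}
Since $(A_{k+1}-A_k)^2\le A_{k+1}$, the Lyapunov function $\frac12\|x^\ast-z_k\|^2+A_k(f(y_k)-f^\ast)$ is nonincreasing~\cite[Section~3.1]{WRJ}. Hence $f(y_k)-f^\ast\le2R^2/k^2$. Smoothness and the inequality $\|\nabla f(y)\|^2\le2(f(y)-f^\ast)$ then give, for every vector $h$,
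\begin{equation}\label{eq:perturb}
f(y_k+h)-f^\ast\le2(f(y_k)-f^\ast)+\|h\|^2\le\frac{4R^2}{k^2}+\|h\|^2.
\end{equation}
Note also that $y_1=z_1=x_0-\nabla f(x_0)$.

\subsection{Decision problems}
We now state the main results. A Turing machine is said to \emph{halt} if it halts when started on a blank tape.

\begin{theorem}\label{thm:main}
From a Turing machine $M$ one can compute three momentum methods, each with at most six registers, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $M$ does not halt, the first method satisfies $f(x_k)-f^\ast\le5R^2/k^2$ for all $f\in\F_\mu$, all $x_0$ and all $k\ge1$. If $M$ halts, there are an instance and constants $c,\epsilon>0$ with $f(x_k)-f^\ast\ge c\,k^{-2+\epsilon}$ for all $k\ge1$.
\item If $M$ does not halt, the second method is convergent. If $M$ halts, there is an instance with $f(x_k)\to\infty$.
\item If $M$ halts, the third method is convergent. If $M$ does not halt, there is an instance with $f(x_k)-f^\ast=1/2$ for all $k\ge1$.
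\end{enumerate}
Each instance consists of a univariate function in $\F_\mu$ and the point $x_0=1$. In particular, it is undecidable whether a momentum method is accelerated, and whether it is convergent.
\end{theorem}

\begin{theorem}\label{thm:stat}
Assume $\mu>0$, and let $\rho\in(0,1)$ be rational. From a Turing machine $M$ one can compute a stationary momentum method with seven registers for which the bound
\begin{equation}\label{eq:linear}
\|x_k-x^\ast\|\le\rho^k\|x_0-x^\ast\|\qquad\text{for all $f\in\F_\mu$, all $x_0$ and all $k\ge1$}
\end{equation}
holds if and only if $M$ does not halt. If the bound fails, it fails for a univariate function. In either case the outputs and all the query points converge linearly to $x^\ast$.
\end{theorem}

\subsection{Turing machines as networks on the integers}
A \emph{network} is a sequence of gates. Each gate has two inputs, and each input is either a constant $\pm1$ or an earlier gate. A gate whose inputs have values $\bar a,\bar b\in\{\pm1\}$ has value
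\[
\bar c=\sgn(1-\bar a-\bar b).
\]
This is the NAND function, with $+1$ standing for true. We need networks whose wiring can be generated by the coefficients of a momentum method.

\begin{proposition}\label{prop:network}
From a Turing machine $M$ one can compute an integer $W\ge1$ and then, for any primes $p<q$, a network with gates $(n,i)$, where $n\ge1$ and $1\le i\le W$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each input of $(n,i)$ is a constant, a gate $(n,i')$ with $i'<i$, a gate $(n/p,i')$, or a gate $(n/q,i')$. The choice, including the constant or the index $i'$, depends only on $i$ and on $n\bmod pq$.
\item Let $H_n=1$ if gate $(n,W)$ has value $+1$, and $H_n=0$ otherwise. If $M$ does not halt, then $H_n=0$ for all $n$. If $M$ halts, then $H_n=1$ on an infinite arithmetic progression.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:network}. We call $n$ the \emph{step} of the gate $(n,i)$, and we also number this gate by $g=W(n-1)+i$.

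\subsection{A Lyapunov inequality for networks}
We represent a value $\bar a$ by the vector $\bar ae$, where $e\in\R^d$ is a reference vector. The adversary will be free to supply any vectors $a,b,c$ of norm at most $\|e\|$ in place of $\bar ae,\bar be,\bar ce$. We pay it the sum of the norms of seven linear forms:
\begin{equation}\label{eq:forms}
\begin{gathered}
\ell_1=e-a-b+c,\qquad \ell_2=e-a+b,\qquad \ell_3=e+a-b,\qquad \ell_4=e+a+b,\\
\ell_5=4a,\qquad \ell_6=4b,\qquad \ell_7=(2e+\chi c)/16,
\end{gathered}
\end{equation}
where $\chi\in\{-1,0,1\}$ is a parameter. The first form rewards a correct output. The next three make the total independent of the input values, and the two after them discourage shortening the inputs. The last pays a small premium for one of the two outputs.

Let $\bar\ell_j$ be the value of $\ell_j$ at $(e,a,b,c)=(1,\bar a,\bar b,\bar c)$. The four numbers $1\pm\bar a\pm\bar b$ are $3,1,1,-1$ in some order, and $|\bar\ell_1|=|1-\bar a-\bar b|+1$. So no $\bar\ell_j$ vanishes, and correct play earns $v\|e\|$, where
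\begin{equation}\label{eq:value}
v=\sum_{j=1}^7|\bar\ell_j|=15+\frac{2+\chi\bar c}{16}\le16.
\end{equation}
We measure the \emph{excess} of a vector $Z$ over a size $v>0$ by
\begin{equation}\label{eq:excess}
X_e(Z,v)=\frac{\|Z\|^2-v^2\|e\|^2}{2v}=\langle Z-ve,e\rangle+\frac{\|Z-ve\|^2}{2v}.
\end{equation}
The Cauchy--Schwarz inequality $\|\sum_jZ_j\|^2\le(\sum_jv_j)\sum_j\|Z_j\|^2/v_j$ shows that the excess is subadditive:
\begin{equation}\label{eq:subadd}
X_e\Big(\sum_jZ_j,\sum_jv_j\Big)\le\sum_jX_e(Z_j,v_j).
\end{equation}

\begin{lemma}\label{lem:gate}
Assume $\|a\|,\|b\|,\|c\|\le\|e\|$. Let $\Pi=Z_1+\dots+Z_7$, where $\|Z_j\|\le\|\ell_j\|$ for each $j$. Then
\[
X_e(\Pi,v)\le7\|a-\bar ae\|^2+7\|b-\bar be\|^2-\frac1{16}\|c-\bar ce\|^2.
\]
\end{lemma}

We prove Lemma~\ref{lem:gate} in Appendix~\ref{app:gate}. Both the gain from wrong inputs and the loss from a wrong output are quadratic. If each gate outweighs the gates that use it, no deviation from the correct computation can pay for itself. The next proposition makes this precise and allows each gate its own reference vector.

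\begin{proposition}\label{prop:sum}
Suppose that each gate $g$ of a network carries a parameter $\chi_g$, vectors $e_g,a_g,b_g,c_g,\Pi_g$ as in Lemma~\ref{lem:gate}, and a weight $w_g>0$. Assume that the gates having $g$ as an input have total weight at most $w_g/500$. If the first input of $g$ is a constant, assume $a_g=\bar a_ge_g$ and put $\varepsilon(a_g)=0$. If it is a gate $g'$, put
\[
\varepsilon(a_g)=\big\|(a_g-\bar a_ge_g)-(c_{g'}-\bar c_{g'}e_{g'})\big\|.
\]
Treat the second input in the same way. Then, for every $G\ge1$,
\[
\sum_{g\le G}w_gX_{e_g}(\Pi_g,v_g)\le14\sum_{g\le G}w_g\big(\varepsilon(a_g)^2+\varepsilon(b_g)^2\big).
\]
\end{proposition}
\begin{proof}
Write $\Delta_g=\|c_g-\bar c_ge_g\|^2$. An input of $g$ that comes from $g'$ satisfies $7\|a_g-\bar a_ge_g\|^2\le14\Delta_{g'}+14\varepsilon(a_g)^2$. Insert this in Lemma~\ref{lem:gate}, multiply by $w_g$, and sum. Each gate has two inputs, so the coefficient of $\Delta_{g'}$ is at most $(28/500-1/16)w_{g'}<0$.
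\end{proof}

From now on we fix a sign $\chi\in\{\pm1\}$, and we set $\chi_{(n,i)}=\chi_i$, where $\chi_W=\chi$ and $\chi_i=0$ for $i<W$. By~\eqref{eq:value},
\begin{equation}\label{eq:vzero}
v_{(n,i)}=v_i^\circ+\frac{\chi_iH_n}{8},\qquad\text{where}\quad v_i^\circ=15+\frac{2-\chi_i}{16}.
\end{equation}
The numbers $v_i^\circ$ are known without running the machine. The methods below use them, and never use the values of the gates.

\section{Worst-Case Analysis}
In this section we turn networks into momentum methods.

\paragraph{Probes.}
For $f\in\F_\mu$, the map
\begin{equation}\label{eq:T}
T(x)=\frac{2\nabla f(x)-(1+\mu)x}{1-\mu}
\end{equation}
is $1$-Lipschitz. This is a restatement of the cocoercivity of the gradient of the $(1-\mu)$-smooth convex function $f-\frac\mu2\|\cdot\|^2$; see~\cite[Section~2.1]{Nesterov}. With two gradient evaluations a method can compute $T(s+h)-T(s)$, a vector of norm at most $\|h\|$. We call this a \emph{probe} of $h$ at the \emph{site} $s$.

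Conversely, let $T\colon\R\to\R$ be any $1$-Lipschitz function with $T(x)=x$ for $x\ge0$. Then~\eqref{eq:T} and $f(0)=0$ define a function $f\in\F_\mu$ with
\begin{equation}\label{eq:right}
x^\ast=0,\qquad f^\ast=0,\qquad f(x)=x^2/2\quad\text{for }x\ge0.
\end{equation}
The slopes of $T$ on the negative half-line can be chosen freely in $[-1,1]$. This is where the computation will be stored.

\subsection{Methods with time-varying coefficients}\label{sec:tv}
Take the network of Proposition~\ref{prop:network} with primes $q>p\ge10^{4W}$, and put
\[
\sigma=10^{-4},\qquad\theta=\frac1{100q},\qquad\kappa=\frac{\sigma^W}{8}.
\]
Let $e_1=\nabla f(x_0)$, so that $y_1=x_0-e_1$. For each integer $t\ge1$ define a rescaled probe
\begin{equation}\label{eq:probe}
P_t(h)=\frac{T(s_t+\omega_th)-T(s_t)}{\omega_t},\qquad s_t=y_1-\frac{e_1}{t},\qquad\omega_t=\frac1{4qt^3}.
\end{equation}
Each map $P_t$ is $1$-Lipschitz and vanishes at $0$. Gate $g$ uses $P_{8g}$ as its memory cell, and $P_{8g-1},\dots,P_{8g-7}$ to collect its payment.

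In step $n$ the method holds a vector $e_n$. For each gate $g=(n,i)$ it computes
\begin{subequations}\label{eq:alg}
\begin{align}
a_g&=\begin{cases}P_{8g'}(e_n)&\text{if the first input of $g$ is the gate $g'$,}\\ \bar a_ge_n&\text{if it is the constant $\bar a_g$,}\end{cases}\qquad\text{and $b_g$ likewise,}\\
c_g&=P_{8g}(e_n),\qquad\qquad\Pi_g=\sum_{j=1}^7P_{8g-j}\big(\ell_j(e_n,a_g,b_g,c_g)\big).
\end{align}
It then updates
\begin{equation}
r_n=\sum_{i=1}^W\sigma^i\big(\Pi_{(n,i)}-v_i^\circ e_n\big),\qquad e_{n+1}=e_n+\frac{\theta}{n}\,r_n.
\end{equation}
\end{subequations}
The method does not remember the outputs of earlier gates. When it needs one, it probes that gate's cell again.

Iteration $k$ consists of the steps $(k-1)pq<n\le kpq$, together with the iteration of~\eqref{eq:agd} that produces $y_k$. By Proposition~\ref{prop:network}(i), every index $n$ or $t$ that occurs at a given place in an iteration is an affine function of $k$, positive for $k\ge1$. All coefficients therefore have the form required by Definition~\ref{def:method}. The registers are $y_k$, $z_k$, $y_1$, $e_1$, $e_n$ and the average $\bar r_n=\frac1n\sum_{m\le n}r_m$.

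Since $e_n$ changes over time, two readings of one cell need not agree, and the adversary might try to exploit this. The next proposition shows that moving $e_n$ costs more than it gains.

\begin{proposition}\label{prop:energy}
Assume that $M$ does not halt or that $\chi=-1$. Then, for all $f\in\F_\mu$, all $x_0$ and all $N\ge1$, the sequence~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:energy}
\|e_{N+1}\|^2+\theta\sum_{n=1}^N\frac1n\Big(\kappa H_n\|e_n\|^2+\frac{\|r_n\|^2}{50}\Big)\le\|e_1\|^2.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:energy}. In the other direction, a single univariate function makes every gate compute correctly.

\begin{proposition}\label{prop:honest}
There is a function $f\in\F_\mu$ satisfying~\eqref{eq:right} for which, starting from $x_0=1$, we have $y_k=0$ for all $k\ge1$ and
\[
r_n=\chi\kappa H_ne_n,\qquad e_{N+1}=\prod_{n=1}^N\Big(1+\frac{\chi\theta\kappa H_n}{n}\Big).
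\]
\end{proposition}
\begin{proof}
Let $I_t$ be the interval with center $-1/t$ and radius $1/(4t^2)$. These intervals are disjoint and lie in the negative half-line. Give $T$ the slope $\bar c_g$ on $I_{8g}$, the slope $\sgn\bar\ell_j$ of gate $g$ on $I_{8g-j}$, and the slope $1$ elsewhere, with $T(0)=0$. Then $e_1=1$ and $y_1=z_1=0$, so $y_k=0$ for all $k\ge1$ and $s_t=-1/t$. For $|h|\le qt$, the probe $P_t$ multiplies $h$ by the slope on $I_t$.

Suppose inductively that $0<e_n\le n$. A cell read in step $n$ belongs to a step $m\ge n/q$, so its index satisfies $qt\ge qm\ge e_n$. Hence $(a_g,b_g,c_g)=(\bar a_g,\bar b_g,\bar c_g)e_n$. The forms $\ell_j=\bar\ell_je_n$ have absolute value at most $4n$ and are probed at indices $t\ge n$, so $\Pi_g=v_ge_n$. By~\eqref{eq:vzero}, $r_n=\chi\kappa H_ne_n$. This gives the formula for $e_{n+1}$, and $0<e_{n+1}\le n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
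Write $N=kpq$. The three methods differ only in their sign and their output:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Method & $\chi$ & Output $x_k$\\ \hline
(a) & $+1$ & $y_k+e_{N+1}/k$\\ \hline
(b) & $+1$ & $y_k+\bar r_N$\\ \hline
(c) & $-1$ & $y_k+e_{N+1}$\\ \hline
\end{tabular}
\end{center}

Suppose first that $M$ does not halt. By~\eqref{eq:energy}, $\|e_{N+1}\|\le\|\nabla f(x_0)\|\le R$, so~\eqref{eq:perturb} gives the bound in (a). Moreover, $\sum_n\|r_n\|^2/n<\infty$. Kronecker's lemma yields $\|\bar r_N\|^2\le\frac1N\sum_{n\le N}\|r_n\|^2\to0$, so method (b) is convergent by~\eqref{eq:perturb}. On the instance of Proposition~\ref{prop:honest}, method (c) has $x_k=1$ and $f(x_k)=1/2$.

Now suppose that $M$ halts, so that $H_n=1$ on an arithmetic progression. For $\chi=+1$, the instance of Proposition~\ref{prop:honest} has $e_{n}\ge c'n^{\epsilon/2}$ for some $c',\epsilon>0$. Thus method (a) has $f(x_k)=e_{N+1}^2/(2k^2)\ge ck^{-2+\epsilon}$. On the same instance every $r_n$ is nonnegative. For large $N$, a fixed fraction of the indices $n\in[N/2,N]$ have $r_n=\kappa e_n$. Hence $\bar r_N\to\infty$, and $f(x_k)\to\infty$ for method (b).

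For method (c), take any $f\in\F_\mu$. By~\eqref{eq:energy}, the series $\sum_nH_n\|e_n\|^2/n$ and $\sum_n\|r_n\|^2/n$ converge. The sums $\sum_{m=n}^{2n}H_m/m$ are bounded away from zero for large $n$, so $\min_{n\le m\le2n}\|e_m\|\to0$. By the Cauchy--Schwarz inequality,
\[
\max_{n\le m\le2n}\|e_m-e_n\|^2\le\theta^2\sum_{m\ge n}\frac{\|r_m\|^2}{m}\to0.
\]
Therefore $e_n\to0$, and the method is convergent by~\eqref{eq:perturb}.
\end{proof}

\subsection{Methods with constant coefficients}
A stationary method can generate sites that approach the minimizer geometrically. It cannot rescale a probe by a factor that depends on $k$, so readings of different cells arrive at different scales. We therefore let the adversary supply a copy of each reading at a common scale, and we pay it for aligning the copy with the reading.

Take $p=2$, $q=3$ and $\chi=+1$. Let $e=\nabla f(x_0)$, and in this subsection let $y_0=x_0-e$. Obtain $y_k$ from $y_{k-1}$ by $J$ gradient steps with step size one, where $(1-\mu)^J\le\rho/4$. Write $R_0=\|y_0-x^\ast\|$. Cocoercivity and the contraction property of a gradient step give
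\begin{equation}\label{eq:pyth}
\|e\|^2+R_0^2\le R^2,\qquad\|y_k-x^\ast\|\le(\rho/4)^kR_0.
\end{equation}
Put
\[
\tau=\frac{\rho}{10^5W},\qquad\lambda_n=\tau^{6n+1},\qquad w_g=\tau^{15g}.
\]
Iteration $k$ handles the steps $6(k-1)<n\le6k$, using unscaled probes at the sites
\[
s_{l,j}=y_k-\tau^l\Big(1+\frac{j}{13W}\Big)e,\qquad l\ge1,\quad1\le j\le13W.
\]
The cell of gate $(n,i)$ is the site with indices $(6n,i)$. A \emph{fresh} probe in step $n$ is made at a site with $l=2n-1$ and an index $j$ not used before. With $\nu=\rho^kw_g$, the method treats gate $g=(n,i)$ as follows.
\begin{enumerate}
\item It makes three fresh probes of $\nu e$, and we call the results $\nu a_g,\nu b_g,\nu c_g$. For a constant input it uses $a_g=\bar a_ge$ or $b_g=\bar b_ge$ instead.
\item It probes $\lambda_ne$ at the cell of $g$, with result $\lambda_n\hat c_g$. If the first input is a gate of step $m$, it probes $\lambda_me$ at the cell of that gate, with result $\lambda_m\hat a_g$. The same is done for the second input.
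\item It makes fresh probes of the seven vectors $\nu\ell_j(e,a_g,b_g,c_g)$, and we call the sum of the results $\nu\Pi_g$. It also makes fresh probes of the \emph{links}
\[
\lambda_n\hat c_g+168\,\nu c_g,\qquad\lambda_m\hat a_g+168\,\nu a_g,
\]
and of the corresponding vector for $b_g$. Constant inputs have no link.
\end{enumerate}
Let $V_k$ be the sum of the results of all probes made under item 3 in iteration $k$. The method sets $U_0=0$ and
\begin{equation}\label{eq:U}
U_k=\rho U_{k-1}+V_k+(1-S)(\rho/2)^ke,\qquad x_k=y_k+U_k,
\end{equation}
with a constant $S$ defined below. All dependence on $k$ enters through multiples of $e$ that decay geometrically, with ratios $\tau^{36}$, $\tau^{18}$, $\tau^{12}$, $\rho\tau^{90W}$ and $\rho/2$. Keeping these five vectors in registers, along with $y_k$ and $U_k$, makes the method stationary.

Unrolling~\eqref{eq:U} writes $\rho^{-K}U_K$ as a sum of terms from the iterations $k\le K$. We assign a \emph{size} to each term:
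\begin{itemize}
\item the term $w_g\Pi_g$ has size $w_gv_g$;
\item the term from a link to a cell of step $m$ has size $\rho^{-k}\lambda_m+168w_g$;
\item the term $(1-S)2^{-k}e$ has size $(1-S)2^{-k}$.
\end{itemize}
Let $S$ be the total size of all terms of the first two kinds over all iterations, with $v_{(n,i)}$ replaced by $v_i^\circ$. It is a finite sum of geometric series with rational terms, so it is a computable rational number. Since $k\le n\le g$ and $m\ge n/3$, each of the at most $4W$ such sizes in step $n$ is at most $\tau^n$. Hence $S\le8W\tau<1/2$.

Let $\Gamma_K$ be the total size of the terms of $\rho^{-K}U_K$. By~\eqref{eq:vzero},
\begin{equation}\label{eq:Gamma}
\Gamma_K\to\Gamma:=1+\frac18\sum_{n\ge1}w_{(n,W)}H_n,\qquad\frac14\le\Gamma_K\le\Gamma-2^{-K-1}.
\end{equation}

\begin{proposition}\label{prop:stat}
For all $f\in\F_\mu$, all $x_0$ and all $K\ge1$, we have $\|U_K\|\le\rho^K\Gamma_KR$. There is a function $f\in\F_\mu$ satisfying~\eqref{eq:right} for which, starting from $x_0=1$, we have $y_K=0$ and $U_K=\rho^K\Gamma_K$ for all $K\ge1$.
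\end{proposition}

The proof is in Appendix~\ref{app:stat}.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
If $M$ does not halt, then $\Gamma=1$. By~\eqref{eq:pyth}, \eqref{eq:Gamma} and Proposition~\ref{prop:stat},
\[
\|x_k-x^\ast\|\le\rho^k\big(4^{-k}+1-2^{-k-1}\big)R\le\rho^kR.
\]
If $M$ halts, then $\Gamma>1$, and the instance of Proposition~\ref{prop:stat} violates~\eqref{eq:linear} for all large $k$. In both cases $\|x_k-x^\ast\|=O(\rho^kR)$, and every point probed in iteration $k$ lies within $O(\tau^kR)$ of $y_k$.
\end{proof}

\section{Incompleteness of Lyapunov Certificates}
We return to the question of automating the analysis. To cover all possible templates at once, we use the following notion.

\begin{definition}
A \emph{certificate system} for a property of momentum methods is a program that reads a method and a finite string, and accepts or rejects. It is \emph{sound} if it accepts only when the method has the property. An accepted string is a \emph{certificate} for the method.
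\end{definition}

For example, a certificate for acceleration might specify a Lyapunov function that is quadratic in finitely many recent iterates and gradients and linear in their function values, together with multipliers for the inequalities that prove its decrease. If all coefficients lie in $\mathbb Q(k)$, checking it amounts to determining the signs of finitely many univariate polynomials. The Lyapunov function for~\eqref{eq:agd} is of this kind, and it is equivalent to an estimate sequence~\cite[Section~4]{WRJ}. A certificate system can also allow arbitrarily long histories, auxiliary sequences, sums of squares of any degree, and rational multipliers for integral quadratic constraints.

\begin{corollary}\label{cor:incomplete}
Consider any one of the following properties: being accelerated; being convergent; failing to be convergent; or, for $\mu>0$, being stationary and satisfying~\eqref{eq:linear}. From a sound certificate system for the property, one can compute a momentum method that has the property and has no certificate.
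\end{corollary}
\begin{proof}
For each property, Theorem~\ref{thm:main} or~\ref{thm:stat} gives a computable map $M\mapsto\mathcal A_M$ such that the method $\mathcal A_M$ has the property if and only if $M$ does not halt. By the recursion theorem~\cite{Rogers}, we can compute a machine $M$ that tries all strings as certificates for $\mathcal A_M$ and halts when one is accepted. If $M$ halted, soundness would give $\mathcal A_M$ the property, so $M$ would not halt. Hence $M$ does not halt. Thus $\mathcal A_M$ has the property and no string is accepted.
\end{proof}

The same applies to mathematical proof in general. Let $M$ search for a contradiction in ZFC. If ZFC is consistent, the first method of Theorem~\ref{thm:main} satisfies $f(x_k)-f^\ast\le5R^2/k^2$. By G\"odel's second incompleteness theorem, ZFC does not prove this bound, even with an unspecified constant in place of $5$.

\section{Further Observations}
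\paragraph{Fixed dimension.}
Our upper bounds hold in every dimension. Our instances extend from $\R$ to $\R^d$ by adding half the squared norm of the remaining coordinates and starting those coordinates at zero. Both theorems therefore remain true when $\F_\mu$ is restricted to any one dimension.

\paragraph{Finite horizons.}
For a given $k$, the validity of~\eqref{eq:linear}, or of $f(x_k)-f^\ast\le5R^2/k^2$, is a question about a semidefinite program with rational data~\cite{THG}. It is decidable by Tarski's theorem~\cite{Tarski}. Verifying either bound for all $k$ is thus complete for the class $\Pi^0_1$ of complements of recursively enumerable sets. In particular, no computable function of the description of a method bounds the first horizon at which a false conjectured bound fails.

\paragraph{Convergent query points.}
The probes of Section~\ref{sec:tv} stay near $y_1$. When $\mu>0$ they can be made to follow the minimizer. In step $n$, replace $y_1$ in~\eqref{eq:probe} by $\tilde y_n$, where $\tilde y_1=y_1$ and $\tilde y_{n+1}=\tilde y_n-\nabla f(\tilde y_n)$. Proposition~\ref{prop:honest} is unchanged. In Appendix~\ref{app:energy}, the bound on each $\varepsilon(a_g)$ increases by $2\|\tilde y_n-\tilde y_m\|/\omega_t=O(n^3(1-\mu)^{n/q}R)$. These errors are square summable, so~\eqref{eq:energy} holds with $O(R^2)$ added to its right-hand side. Theorem~\ref{thm:main} follows as before, with a constant depending on $M$ and $\mu$ in place of $5$. Whenever the theorem asserts acceleration or convergence, all query points now converge to $x^\ast$ as well.

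\section{Discussion}
We have shown that neither acceleration nor convergence of a momentum method can be decided from its coefficients, and that exact linear bounds are undecidable even for stationary methods. The obstruction lies in passing from each horizon to all horizons. Indeed, the proof of Proposition~\ref{prop:energy} is itself a Lyapunov argument. It adds up quadratic inequalities whose coefficients are read off from the run of the machine, and any finite part of it can be checked. What cannot always be certified is that the argument continues forever.

Our methods are designed to be hard to analyze, and those of Theorem~\ref{thm:main} evaluate a very large number of gradients per iteration. The results do not exclude a complete theory for smaller classes. It would be interesting to know whether acceleration is decidable for methods with one gradient evaluation per iteration, or with only two or three registers.

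Two further questions remain open. The exponent $\epsilon$ in Theorem~\ref{thm:main}(a) decreases with the running time of the machine, so our proof does not rule out computing the worst-case exponent of a time-varying method to any prescribed accuracy. Also, Theorem~\ref{thm:stat} concerns a bound with a prescribed constant. We do not know whether convergence itself is decidable for stationary methods.

\appendix
\section{Networks}
\subsection[Proof of Proposition]{Proof of Proposition~\ref{prop:network}}\label{app:network}
We use the standard simulation of a Turing machine by a cellular automaton~\cite{Smith}. Write a configuration of $M$ as a two-way infinite word over a finite alphabet $\Lambda$. The letter in the scanned position also records the state, and $0$ denotes a blank. One move of $M$ applies a local rule $\phi\colon\Lambda^3\to\Lambda$, with $\phi(0,0,0)=0$, to each letter and its two neighbors. The initial word has a single nonblank letter $\star$, in position $0$. The machine halts if and only if a letter recording the halting state appears.

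Let $\Sigma=\Lambda\cup\Lambda^2$, with the pair $(0,0)$ identified with $0$. Choose $F\colon\Sigma^2\to\Sigma$ such that
\[
F(\alpha,\beta)=(\alpha,\beta),\qquad F\big((\alpha,\beta),(\beta,\gamma)\big)=\phi(\alpha,\beta,\gamma)\qquad\text{for all }\alpha,\beta,\gamma\in\Lambda.
\]
The two rules overlap only in $F(0,0)=0$. Define an array by $L(0,0)=\star$, by $L(u,u')=0$ if $u<0$ or $u'<0$, and otherwise by
\[
L(u,u')=F\big(L(u-1,u'),L(u,u'-1)\big).
\]
All positions outside $[-t,t]$ are blank after $t$ moves, so induction on $u+u'$ gives the following description. If $u+u'=2t$, then $L(u,u')$ is the letter in position $(u-u')/2$ after $t$ moves. If $u+u'=2t+1$, it is the pair of letters in positions $(u-u'-1)/2$ and $(u-u'+1)/2$ after $t$ moves. Thus $M$ halts if and only if the array contains a halting letter.

For an integer $n\ge1$, let $L_n=L(u,u')$, where $u$ and $u'$ are the exponents of $p$ and $q$ in $n$. Put $L_x=0$ when $x$ is not an integer. Then
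\[
L_n=\begin{cases}\star&\text{if neither $p$ nor $q$ divides $n$,}\\F(L_{n/p},L_{n/q})&\text{otherwise.}\end{cases}
\]
Encode $\Sigma$ by strings of signs. Fix a NAND circuit that receives two codes and a flag, and computes on designated gates the code of $\star$ if the flag is set and of the value of $F$ otherwise. Let its last gate have value $+1$ exactly when the result is a halting letter. Its number of gates $W$ does not depend on $p$ and $q$.

Take one copy of this circuit for each $n$. Connect its inputs to the designated gates of the copies $n/p$ and $n/q$, or to the constant code of $0$ when these are not integers. The flag is a constant determined by $n\bmod pq$. This gives (i), and copy $n$ computes $L_n$. If $M$ does not halt, no $L_n$ is a halting letter. If $L(u,u')$ is a halting letter, then $H_n=1$ for all $n=p^uq^{u'}(1+jpq)$ with $j\ge0$. This gives (ii). \qed

\subsection[Proof of Lemma]{Proof of Lemma~\ref{lem:gate}}\label{app:gate}
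Write $\Delta_a=\|a-\bar ae\|^2$ and $\delta_a=\|e\|^2-\|a\|^2\ge0$, and likewise for $b$ and $c$. Put $\Delta=\Delta_a+\Delta_b$ and $\delta=\delta_a+\delta_b$. Expanding the square gives
\begin{equation}\label{eq:inner}
\langle a-\bar ae,\bar ae\rangle=-\tfrac12(\Delta_a+\delta_a),
\end{equation}
and the same identity holds for $b$ and $c$. By~\eqref{eq:subadd} and $\|Z_j\|\le\|\ell_j\|$, we have $X_e(\Pi,v)\le\sum_jQ_j$, where
\[
Q_j=X_e(\ell_j,|\bar\ell_j|)=\sgn(\bar\ell_j)\,\langle\ell_j-\bar\ell_je,e\rangle+\frac{\|\ell_j-\bar\ell_je\|^2}{2|\bar\ell_j|}.
\]
We bound the inner products using~\eqref{eq:inner}.

For $j=1$ we have $\sgn\bar\ell_1=\bar c$ and $|\bar\ell_1|\ge2$. The inequality $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$ gives $\|\ell_1-\bar\ell_1e\|^2\le\frac32\Delta_c+6\Delta$. Hence
\[
Q_1\le\frac{\Delta+\delta}{2}-\frac{\Delta_c+\delta_c}{2}+\frac14\Big(\frac32\Delta_c+6\Delta\Big)=2\Delta+\frac\delta2-\frac{\Delta_c}8-\frac{\delta_c}2.
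\]
For $j=2,3,4$ we have $|\bar\ell_j|\ge1$ and $\|\ell_j-\bar\ell_je\|^2\le2\Delta$, so $Q_j\le\frac32\Delta+\frac12\delta$. Directly from the definition of the excess, $Q_5+Q_6=-2\delta$. Finally $|\bar\ell_7|\ge1/16$, so
\[
Q_7\le\frac{\Delta_c+\delta_c}{32}+\frac{\Delta_c}{32}.
\]
On adding these bounds, the terms in $\delta$ cancel and the coefficient of $\delta_c$ is negative. We obtain $\sum_jQ_j\le\frac{13}2\Delta-\frac1{16}\Delta_c$. \qed

\section{Methods}
\subsection[Proof of Proposition]{Proof of Proposition~\ref{prop:energy}}\label{app:energy}
We apply Proposition~\ref{prop:sum} with reference vectors $e_{(n,i)}=e_n$ and weights $w_{(n,i)}=\sigma^i/n$. The norm conditions of Lemma~\ref{lem:gate} hold because $\|P_t(h)\|\le\|h\|$. Gate $(m,i)$ can be an input only of later gates of step $m$ and of gates of the steps $pm$ and $qm$. Since $q>p\ge\sigma^{-W}$, these have total weight at most
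\[
\frac{2\sigma^{i+1}}{m}+\frac{2\sigma}{pm}+\frac{2\sigma}{qm}\le6\sigma\,w_{(m,i)}\le\frac{w_{(m,i)}}{500}.
\]

Let $D_n=\max_{n/q\le m\le n}\|e_n-e_m\|$. Suppose a gate $g$ of step $n$ takes an input from a gate $g'$ of step $m$. Then $a_g=P_{8g'}(e_n)$, $c_{g'}=P_{8g'}(e_m)$ and $\bar a_g=\bar c_{g'}$. Because $P_{8g'}$ is $1$-Lipschitz, $\varepsilon(a_g)\le2D_n$. Proposition~\ref{prop:sum} gives
\begin{equation}\label{eq:b1}
\sum_{n=1}^N\frac1n\sum_{i=1}^W\sigma^iX_{e_n}\big(\Pi_{(n,i)},v_{(n,i)}\big)\le112\Big(\sum_{i=1}^W\sigma^i\Big)\sum_{n=1}^N\frac{D_n^2}{n}\le\sum_{n=1}^N\frac{D_n^2}{n}.
\end{equation}

We first bound the right-hand side. Since $\sum_{n/q\le m<n}1/m\le q$, the Cauchy--Schwarz inequality gives
\[
D_n^2\le\theta^2q\sum_{n/q\le m<n}\frac{\|r_m\|^2}{m}.
\]
For fixed $m$ we also have $\sum_{m<n\le qm}1/n\le q$. Exchanging the sums,
\begin{equation}\label{eq:b2}
\sum_{n=1}^N\frac{D_n^2}{n}\le\theta^2q^2\sum_{n=1}^N\frac{\|r_n\|^2}{n}=10^{-4}\sum_{n=1}^N\frac{\|r_n\|^2}{n}.
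\end{equation}

Next we bound the left-hand side of~\eqref{eq:b1}. Our assumption means that $\chi H_n=-H_n$ for all $n$. By~\eqref{eq:vzero},
\[
\tilde r_n:=\sum_{i=1}^W\sigma^i\big(\Pi_{(n,i)}-v_{(n,i)}e_n\big)=r_n+\kappa H_ne_n.
\]
Use the second expression in~\eqref{eq:excess}, together with $v_{(n,i)}\le16$ and $\sum_i\sigma^i\le1$. Then use $\|\tilde r_n\|^2\ge\frac12\|r_n\|^2-\kappa^2H_n\|e_n\|^2$. This yields
\begin{equation}\label{eq:b3}
\sum_{i=1}^W\sigma^iX_{e_n}\big(\Pi_{(n,i)},v_{(n,i)}\big)\ge\langle\tilde r_n,e_n\rangle+\frac{\|\tilde r_n\|^2}{32}\ge\langle r_n,e_n\rangle+\frac\kappa2H_n\|e_n\|^2+\frac{\|r_n\|^2}{64}.
\end{equation}

Combining~\eqref{eq:b1}--\eqref{eq:b3} with the update of $e_n$, we obtain
\begin{align*}
\frac{\|e_{N+1}\|^2-\|e_1\|^2}{2\theta}
&=\sum_{n=1}^N\frac1n\Big(\langle r_n,e_n\rangle+\frac{\theta}{2n}\|r_n\|^2\Big)\\
&\le-\sum_{n=1}^N\frac1n\Big(\frac\kappa2H_n\|e_n\|^2+\Big(\frac1{64}-10^{-4}-\frac\theta2\Big)\|r_n\|^2\Big).
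\end{align*}
The coefficient of $\|r_n\|^2$ is at least $1/100$, which proves~\eqref{eq:energy}. \qed

\subsection[Proof of Proposition]{Proof of Proposition~\ref{prop:stat}}\label{app:stat}
\paragraph{The upper bound.}
All the vectors $a_g,b_g,c_g,\hat a_g,\hat b_g,\hat c_g$ have norm at most $\|e\|$. If gate $g$ belongs to step $n$ and $m\le n$, then
\begin{equation}\label{eq:scales}
\frac{w_g}{\lambda_m^2}\le\tau^{15g-12n-2}\le\tau^g.
\end{equation}
In particular, $168w_g\le\lambda_m$.

Consider the term $Z$ of $\rho^{-K}U_K$ that comes from the link of $a_g$ in iteration $k$. Write $\alpha=\rho^{-k}\lambda_m$ and $\beta=168w_g\le\alpha$. Then
\[
\|Z\|^2\le\|\alpha\hat a_g+\beta a_g\|^2=(\alpha+\beta)\big(\alpha\|\hat a_g\|^2+\beta\|a_g\|^2\big)-\alpha\beta\|\hat a_g-a_g\|^2,
\]
and therefore
\begin{equation}\label{eq:link}
X_e(Z,\alpha+\beta)\le-\frac{\alpha\beta}{2(\alpha+\beta)}\|\hat a_g-a_g\|^2\le-42\,w_g\|\hat a_g-a_g\|^2.
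\end{equation}
The same bound holds for the links of $b_g$ and $c_g$. The terms $(1-S)2^{-k}e$ have zero excess.

For the terms $w_g\Pi_g$ we apply Proposition~\ref{prop:sum} with $e_g=e$. Its hypothesis holds because $\sum_{g'>g}w_{g'}\le w_g/500$. If the first input of $g$ is the gate $g'$, then $\varepsilon(a_g)=\|a_g-c_{g'}\|$, so
\[
14w_g\varepsilon(a_g)^2\le42w_g\big(\|a_g-\hat a_g\|^2+\|\hat a_g-\hat c_{g'}\|^2+\|\hat c_{g'}-c_{g'}\|^2\big).
\]
The first term is cancelled by~\eqref{eq:link}. The third terms, summed over all uses of $g'$, have total coefficient at most $84w_{g'}/500$, and are cancelled by the link of $c_{g'}$.

For the middle term, note that $\lambda_m\hat a_g$ and $\lambda_m\hat c_{g'}$ are probes of the same vector, at sites that differ by $y_k-y_{k'}$ for some $k'\le k$. By~\eqref{eq:pyth},
\[
\|\hat a_g-\hat c_{g'}\|\le\frac{2\|y_k-y_{k'}\|}{\lambda_m}\le\frac{4R_0}{\lambda_m}.
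\]
Using~\eqref{eq:subadd} and~\eqref{eq:scales}, we conclude that
\[
X_e(\rho^{-K}U_K,\Gamma_K)\le2\cdot42\cdot16\,R_0^2\sum_{g\ge1}\tau^g\le\frac{R_0^2}{8}.
\]
Since $\Gamma_K\ge1/4$, this and~\eqref{eq:pyth} give
\[
\|\rho^{-K}U_K\|^2\le\Gamma_K^2\|e\|^2+\frac{\Gamma_KR_0^2}{4}\le\Gamma_K^2\big(\|e\|^2+R_0^2\big)\le\Gamma_K^2R^2.
\]

\paragraph{The instance.}
Under~\eqref{eq:right} and with $x_0=1$, we have $e=1$ and $y_k=0$ for all $k$. The intervals with centers $s_{l,j}$ and radii $\tau^{l+1}$ lie in $(-3\tau^l,-\tau^l)$. They are disjoint because $2\tau<1/(13W)$. Give $T$ a constant slope on each interval that the method uses:
\begin{itemize}
\item at the cell of gate $g$, use $\bar c_g$;
\item at the sites that produce $a_g,b_g,c_g$, and at the sites that probe their links, use $\bar a_g,\bar b_g,\bar c_g$ respectively;
\item at the site that probes $\nu\ell_j$, use $\sgn\bar\ell_j$.
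\end{itemize}
Use the slope $1$ elsewhere, with $T(0)=0$.

A cell of step $m$ is always probed with displacement $\lambda_m$, which is the radius of its interval. Going through items 1--3 in order, each fresh probe of step $n$ has displacement at most $2\tau^{2n+1}$, which is less than its radius $\tau^{2n}$. So every probe multiplies its argument by the assigned slope. It follows that $a_g=\hat a_g=\bar a_g$, and similarly for $b_g$ and $c_g$. Every term of $\rho^{-K}U_K$ then equals its size, and $U_K=\rho^K\Gamma_K$. \qed

\end{document}
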